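# How Strong Must Coupling Be? Sharp Error Bounds for Consensus over Two-Layer Multiplex Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus over strongly coupled network layers is usually analyzed by replacing the layers with one weighted average. Song and Taylor used this reduction to predict when the optimal asymmetric coupling of two layers is cooperative, and they found numerically that it stays informative at moderate coupling. Here, we determine how wrong it can be. We consider two weighted, directed layers with $N$ nodes and in-degrees at most $d$, coupled with strength $\omega$ and a fixed asymmetry $|\delta|<1$. When $\ln N\ll\ln(\omega/d)\ll N$, the largest factor by which the reduction can misjudge the asymptotic convergence rate is $(1+o(1))N/\ln(\omega/d)$, in either direction. We also find the logarithm of this worst factor, up to constants, for every $\omega/d$ above a constant. Guaranteeing a fixed relative accuracy therefore takes coupling that is exponential in $N$, whereas $\omega\gg d$ suffices for undirected layers. As an application, we construct networks for which the reduction predicts that cooperation nearly doubles the rate, although the true optimum is non-cooperative for all $1\le\omega<2^{N-9}/N^4$.

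## 1 Introduction

Many collective processes on interconnected systems are modeled with the supraLaplacian of a multiplex network, whose eigenvalue $\lambda_2$ sets the asymptotic rate of diffusion or consensus [1]–[3]. A standard way to study this eigenvalue is to let the interlayer coupling strength $\omega$ tend to infinity. The copies of each node then move together, and the system reduces to a single averaged layer.

Song and Taylor [4] extended this reduction to layers that influence each other unequally. They showed that the asymmetry $\delta$ sets the weights of the average, and they derived a criterion for the best asymmetry to be *cooperative*, meaning that influence flows both ways. Their derivation is a first-order expansion in $1/\omega$. In their experiments, the limit also predicted the type of optimum over a broad range of finite $\omega$. *How large must $\omega$ be before such predictions can be trusted?*

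Earlier work suggests that edge directions matter. Directed layers can converge faster at intermediate coupling than in the limit [5], [6], which is impossible for symmetrically coupled undirected layers [6]. The eigenvalues of directed networks can also be very sensitive to perturbations [7], [8]. General perturbation theory bounds their displacement by an $N$th root of the perturbation's relative size [9]. Such bounds are additive, however, and the convergence rate can be arbitrarily small compared with the degrees. They also do not say whether coupling two layers can produce the worst case. We know of no earlier bounds that determine the relative error of the reduction for directed layers.

In this work, we give upper bounds on that error for two layers, together with networks that match them. The bounds depend only on $N$, $\delta$ and $\omega/d$, and they allow arbitrarily small weights and repeated eigenvalues. As $\omega$ grows, the worst error first falls from exponential to roughly linear in $N$. It then decays only like $1/\ln\omega$, and it becomes small only when $\omega$ is exponential in $N$.

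Section 2 defines the model, and Sec. 3 contrasts undirected and directed layers. Section 4 presents the main results, which Sec. 5 applies to cooperative optima. We discuss their scope in Sec. 6. All proofs are in the appendices.

## 2 Model

### 2.1 Two Asymmetrically Coupled Layers

A *Laplacian* is a real square matrix with zero row sums and nonpositive off-diagonal entries. Its diagonal entries are the weighted in-degrees. Its *convergence rate* is the smallest real part among the eigenvalues that remain after one zero is removed. We also view a Laplacian $L$ as a random walk that jumps $i\to j$ at rate $-L_{ij}$.

Let $L_1,L_2$ be Laplacians on $N\ge4$ nodes, and put

$$p=\frac{1+\delta}2,\qquad q=\frac{1-\delta}2,\qquad \kappa=2\omega,\qquad m=N-1 .$$

The consensus model of [4] is $\dot x=-\mathbb Lx$, where

$$\mathbb L=\begin{pmatrix}L_1+\kappa qI&-\kappa qI\\-\kappa pI&L_2+\kappa pI\end{pmatrix}.$$

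We absorb the rate-scaling parameter of [4] into the edge weights. Let $\gamma=\gamma(\omega,\delta)$ be the convergence rate of $\mathbb L$, and let $\bar\gamma=\bar\gamma(\delta)$ be that of $\bar L=pL_1+qL_2$. The strong-coupling theory states that $\gamma\to\bar\gamma$ as $\omega\to\infty$.

### 2.2 Worst-Case Error of the Strong-Coupling Theory

Fix $|\delta|<1$. A pair of layers is *admissible* if its in-degrees are at most $d$ and the union of the two layers is strongly connected. Define

$$R^+=\sup\frac{\bar\gamma}{\gamma},\qquad R^-=\sup\frac{\gamma}{\bar\gamma},$$

with suprema over admissible pairs on $N$ nodes. Thus $R^+$ is the worst overestimate and $R^-$ is the worst underestimate. At $\delta=0$, the quantity $R^-$ is also the largest possible gain from superdiffusion in the sense of [6].

By scaling, $R^\pm$ depend on $\omega$ and $d$ only through $\Omega=\omega/d$. Our results use the function

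$$\psi(x)=\frac1{x^{1/m}-1}\qquad(x>1).$$

It is close to $m/\ln x$ when $\ln x\ll m$ and close to $x^{-1/m}$ when $\ln x\gg m$.

## 3 Effects of Finite Coupling

### 3.1 Undirected Layers

For undirected layers, the theory is accurate once the coupling dominates the degrees, whatever the network size.

**Proposition 3.1.** *If $L_1,L_2$ are admissible and symmetric and $\Omega>1$, then $(1-1/\Omega)\bar\gamma\le\gamma\le\bar\gamma$.*

At $\delta=0$, the second inequality is the known interlacing bound [6].

### 3.2 Directed Layers

Directed layers can behave very differently, even without weights. The following example adapts the winning-streak Markov chain [10]. Take nodes $0,0',1,\dots,k$ with $k=N-2$. Both layers contain the unit-rate jumps

$$0\to0',\quad0'\to0,\quad0\to1,\quad0'\to1,\qquad i\to i+1,\quad i\to0\quad(1\le i<k).$$

Layer 1 also contains $k\to0$ and $k\to0'$. The layers differ in two edges, and $d=2$.

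**Proposition 3.2.** *For this network at $\delta=0$, we have $\bar\gamma=2$, while $\gamma\le2-(2\omega+1)^{-1/(N-2)}$ for every $\omega>0$.*

For $N=100$ and $\omega=10^6$, the true rate is below $1.14$. It cannot come within 10% of the prediction until $\omega>10^{68}$.

## 4 Theoretical Results

Throughout this section $|\delta|<1$, and

$$\Omega_-=\frac{(1-|\delta|)\,\Omega}{16N^2},\qquad \Omega_+=\frac{128N^4\,\Omega}{1-\delta^2}.$$

### 4.1 Bounds for All Networks

**Theorem 4.1.** *If $(1-|\delta|)\Omega\ge4$, then*

$$R^\pm\le2eN^2\exp\frac{8N}{(1-|\delta|)\Omega}.\tag{1}$$

*If $\Omega_->1$, then*

$$R^\pm\le1+2\psi(\Omega_-),\tag{2}$$

*and also, for every $0<\sigma\le1/8$,*

$$R^\pm\le\frac{(1+9\sigma)N+3\sigma^{-2}}{\ln\Omega_-}+\frac1\sigma.\tag{3}$$

The proof merges the two copies of each node, one node at a time, and shows that each merger changes the normalized characteristic polynomial by a small *relative* amount. Bound (2) then follows by a Blaschke-product argument, similar in spirit to the spectral variation bounds of [11]. Bound (3) gains a further factor of two by showing that Laplacian eigenvalues cannot be too dense near the imaginary axis.

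### 4.2 Networks with Large Errors

**Theorem 4.2.** *Let $(1-|\delta|)\Omega\ge4$ and $\theta_0=\Omega_+^{-1/m}$. Then*

$$R^+\ge1+\frac{\theta_0}{1-\theta_0+1/N},\qquad R^-\ge1+\frac{\theta_0-1/(2\Omega)}{1-\theta_0+1/N},\tag{4}$$

*and*

$$R^\pm\ge\frac18\left(1+\frac{1-|\delta|}{24\,\Omega}\right)^{N-1}.\tag{5}$$

In the networks that give (4), the layers differ only in the weights entering one node. The network for $R^+$ is the same for all $\omega$, while the network for $R^-$ is tuned to $\omega$.

### 4.3 The Worst-Case Law

Combining these bounds gives our main result. The notation $\asymp$ means equality up to factors that depend only on $\delta$.

**Theorem 4.3.** *Fix $|\delta|<1$. There is a constant $C_\delta$ such that the following hold for both $R=R^+$ and $R=R^-$.*

*(i) For all $N\ge4$ and $\Omega\ge C_\delta$,*

$$\ln R\asymp\frac N\Omega+\ln\big(1+\psi(\Omega)\big).$$

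*(ii) For all $N\ge4$ and $\Omega\ge C_\delta N^3$,*

$$R-1\asymp\frac1{\Omega^{1/(N-1)}-1}.$$

*If $N\to\infty$ and $\ln\Omega/\ln N\to\infty$, the ratio of the left side to the right side lies between $1-o(1)$ and $2+o(1)$.*

*(iii) If $N\to\infty$, $\ln\Omega/\ln N\to\infty$ and $\ln\Omega=o(N)$, then*

$$R=(1+o(1))\,\frac N{\ln\Omega}.$$

For fixed $N$, part (ii) shows that the limit in [4] holds in relative terms, uniformly over admissible pairs. The best uniform error has order $\Omega^{-1/(N-1)}$, so the $O(1/\omega)$ remainder of a first-order expansion does not extend to all directed layers.

Bounds (2) and (4) also give the coupling needed to guarantee accuracy within a factor $\rho>1$. Up to polynomial factors in $N$, the required $\Omega$ lies between

$$\left(\frac\rho{\rho-1}\right)^N\quad\text{and}\quad\left(\frac{\rho+1}{\rho-1}\right)^N.$$

## 5 Application: When Is a Predicted Cooperative Optimum Real?

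Following [4], a maximizer of $\gamma(\omega,\cdot)$ on $[-1,1]$ is *cooperative* if it lies in $(-1,1)$. In their human-AI interpretation, the alternative is that one network should direct the other without feedback. Their criterion guarantees a cooperative optimum in the limit when $\bar\gamma'(-1)>0>\bar\gamma'(1)$.

At $\delta=\pm1$, the matrix $\mathbb L$ is block triangular, so $\gamma(\omega,\pm1)=\min\{\bar\gamma(\pm1),2\omega\}$. Bound (2) therefore gives a guarantee at finite coupling.

**Corollary 5.1.** *Suppose that an admissible pair has $\bar\gamma(\delta)>\rho\max\{\bar\gamma(-1),\bar\gamma(1)\}$ for some $|\delta|<1$ and $\rho>1$. If $\Omega_-\ge\big(\frac{\rho+1}{\rho-1}\big)^{N-1}$, then every optimum is cooperative.*

An exponential requirement is unavoidable, even for layers with identical spectra and hence identical timescales.

**Theorem 5.2.** *For every $N\ge30$, there are two strongly connected, weighted layers with the same spectrum, simple eigenvalues and in-degrees at most $2$, such that*

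$$\bar\gamma(\delta)=1+\frac1N-\frac12|\delta|^{2/(N-2)}.\tag{6}$$

*Nevertheless, whenever $1\le\omega<2^{N-9}/N^4$,*

$$\gamma(\omega,\delta)<\gamma(\omega,\pm1)=\frac12+\frac1N\quad\text{for all }|\delta|<1,\tag{7}$$

*and*

$$\gamma(\omega,0)\le\frac1N+\frac{\ln(64N^4\omega)}{N-3}.\tag{8}$$

By (6), this network satisfies the criterion of [4], and the limit predicts that symmetric coupling nearly doubles the rate. By (7), every cooperative coupling is in fact worse than letting one layer lead. If $\omega$ is polynomial in $N$, then (8) shows that following the prediction loses a factor of order at least $N/\ln N$.

## 6 Discussion

Strong coupling means different things for undirected and directed layers. For undirected layers, it is enough that $\omega$ dominate the degrees, which is consistent with the good agreement reported in [4]. For directed layers, no subexponential coupling guarantees the rate within a constant factor, or guarantees that a predicted cooperative gain exists at all.

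Our results concern the asymptotic rate $\mathrm{Re}(\lambda_2)$, two layers and the worst case. The extremal networks are specially built and far from normal, and we make no claim about typical networks or finite-time trajectories. We have not determined the exact constant in Theorem 4.3(ii) when $\ln\Omega$ is of order $N$ or larger. Asymptotically, it lies between 1 and 2.

## Appendix A: Derivation of Equations (1)–(3)

We use the Dmitriev–Dynkin theorem [12], [13]: *every nonzero eigenvalue $\lambda$ of an $n\times n$ Laplacian satisfies $|\arg\lambda|\le\pi/2-\pi/n$.* It also applies to principal submatrices, as one sees by setting the other rows to zero.

We compare $\mathbb L$ with the Laplacian

$$\mathbb L'=\begin{pmatrix}\bar L&0\\-\kappa I&\kappa I\end{pmatrix},$$

whose convergence rate is $\bar\gamma$ because $\bar\gamma\le2d\le\kappa$. Put

$$h(s)=\frac{\det(\mathbb L+s)}{\det(\mathbb L'+s)}=\frac{\det(\mathbb L+s)}{(\kappa+s)^N\det(\bar L+s)},\qquad a=\frac2{(1-|\delta|)\Omega}.$$

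Both determinants have a simple zero at $s=0$, so $h$ is regular and nonzero there.

**Lemma A.1.** *For $\mathrm{Re}\,s\ge0$ and $s\neq0$, we can write $h(s)=\prod_{i=1}^N(1+\xi_i)$ with $|\xi_i|\le(N+1)a$. For real $s>0$, the $\xi_i$ are real and $|\xi_i|\le a$.*

*Proof.* To *merge* the two copies of a node, replace their rows by $p$ times the first plus $q$ times the second, and replace their columns by their sum. The result is again an irreducible Laplacian. Merging nodes $1,\dots,i$ gives a matrix $\mathbb L_i$, with $\mathbb L_0=\mathbb L$ and $\mathbb L_N=\bar L$. Define

$$1+\xi_i=\frac{\det(\mathbb L_{i-1}+s)}{(\kappa+s)\det(\mathbb L_i+s)}.$$

Let $B$ be the principal submatrix of $\mathbb L_{i-1}$ that omits both copies of node $i$, and let $d_1,d_2\le d$ be their intralayer degrees. The Schur complement of $B+s$ in $\mathbb L_{i-1}+s$ is

$$\kappa\begin{pmatrix}q&-q\\-p&p\end{pmatrix}+\begin{pmatrix}s+d_1-e_{11}&-e_{12}\\-e_{21}&s+d_2-e_{22}\end{pmatrix}.$$

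Here $e_{tu}$ is a sum over the intralayer jumps from copy $t$ to vertices $v$. Each term is the jump rate times $\mathbb E_v[e^{-s\tau};\text{ copy }u\text{ is hit first}]$, where $\tau$ is the hitting time of the two copies. Hence $|e_{t1}|+|e_{t2}|\le d_t$.

Put $g_t=s+d_t-e_{t1}-e_{t2}$ and $g=pg_1+qg_2$. The displayed matrix has determinant $\kappa g+g_1g_2+g_1e_{21}+g_2e_{12}$, while the Schur complement in $\mathbb L_i+s$ is $g$. Therefore

$$\xi_i=\frac{g_1(pd_2+qe_{21}-pe_{22})+g_2(qd_1+pe_{12}-qe_{11})}{(\kappa+s)g}.$$

Each bracket in the numerator has modulus at most $2d$, and $a=2d/(\kappa\min\{p,q\})$. Thus

$$|\xi_i|\le a\,\frac{p|g_1|+q|g_2|}{|pg_1+qg_2|}.\tag{A.1}$$

For real $s>0$, both $g_t$ are positive, which proves the second claim.

For complex $s$, we must limit cancellation in the denominator. For any $w\in[0,1]$, merging with weights $(w,1-w)$ gives a Laplacian $L^w$ with

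$$wg_1+(1-w)g_2=\frac{\det(L^w+s)}{\det(B+s)}.$$

By Dmitriev–Dynkin, this rational function has no zeros or poles in the sector $|\arg s|<\phi$, where $\phi=\pi/2+\pi/(2N)$. Hence $g_1/g_2$ is holomorphic in the sector and omits $(-\infty,0]$. Its principal argument is harmonic, bounded by $\pi$, and zero on the positive axis. The maximum principle for bounded harmonic functions, applied to each half of the sector, gives

$$|\arg(g_1/g_2)|\le\pi|\arg s|/\phi.$$

For $\mathrm{Re}\,s\ge0$, the angle between $g_1$ and $g_2$ is thus at most $\pi N/(N+1)$. The fraction in (A.1) is then at most $1/\sin\frac{\pi}{2(N+1)}\le N+1$. ∎

**Lemma A.2.** *Let $Q$ be a Laplacian with eigenvalues $\mu$, counted with multiplicity. If $\mathrm{Re}\,s=\sigma>\sigma'>0$, then*

$$\sum_\mu\frac1{|\mu+s|^2}\le\frac{\operatorname{tr}(Q+\sigma')^{-1}}{2\sigma-\sigma'}.$$

*Proof.* By continuity, we may assume that $Q$ is irreducible, with stationary distribution $\nu$. Write $G(s)=(Q+s)^{-1}=\int_0^\infty e^{-s\tau}e^{-\tau Q}d\tau$. The matrix $e^{-\tau Q}$ is nonnegative, and the strong Markov property gives $G_{ij}(\sigma')\le G_{jj}(\sigma')$. By Cauchy–Schwarz,

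$$|G_{ij}(s)|^2\le G_{ij}(\sigma')G_{ij}(2\sigma-\sigma')\le G_{jj}(\sigma')G_{ij}(2\sigma-\sigma').$$

Since $\sum_i\nu_iG_{ij}(u)=\nu_j/u$ for $u>0$, we obtain

$$\sum_{i,j}\frac{\nu_i}{\nu_j}|G_{ij}(s)|^2\le\frac{\operatorname{tr}G(\sigma')}{2\sigma-\sigma'}.$$

The left side is the squared Frobenius norm of a matrix similar to $G(s)$. By Schur's inequality, it is at least $\sum_\mu|\mu+s|^{-2}$. ∎

**Proof of Theorem 4.1.** The right sides of (1)–(3) exceed 1, so assume $\gamma\ne\bar\gamma$. Name the matrices $\mathbb L,\mathbb L'$ as $P,Q$ so that their rates satisfy $\gamma_P>\gamma_Q$. Rescale all weights so that $\gamma_P=1$, and write $\gamma_Q=r$. We must bound $1/r$.

Let $\lambda$ be an eigenvalue of $Q$ with real part $r$, and put

$$H(z)=\frac{\det(Q-z)}{\det(P-z)}=h(-z)^{\pm1}.$$

Then $H$ has no poles in $\mathrm{Re}\,z<1$, tends to 1 at infinity, and vanishes at $\lambda$.

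*Equation (1).* Here $a\le1/2$, so Lemma A.1 gives $|\ln H(-s)|\le2Na$ for $s\ge0$. Let $\Phi_Q(s)=\prod|1+s/\mu|$ over the nonzero eigenvalues of $Q$, and define $\Phi_P$ likewise. Then

$$\Phi_Q(s)/\Phi_P(s)=H(-s)/H(0)\le e^{4Na}.$$

Take $s=1/(2N)$, so that $\Phi_P(s)\le e$. Every factor of $\Phi_Q(s)$ is at least 1, and Dmitriev–Dynkin gives $|\lambda|\le Nr$. Hence $\Phi_Q(s)\ge s/|\lambda|\ge1/(2N^2r)$, which proves (1).

*Preparation for (2) and (3).* Now let $\Omega_->1$. We have $x:=N(N+1)a\le1/(4\Omega_-)$, so Lemma A.1 gives

$$|H(z)-1|\le\frac x{1-x}\le\frac1{2\Omega_-}\qquad(\mathrm{Re}\,z\le0).\tag{A.2}$$

We next locate the spectra. Write $\mathbb L=\kappa\Pi+\operatorname{diag}(L_1,L_2)$, where $\Pi$ is a projection and $I-\Pi$ is stochastic. Then

$$\|(\kappa\Pi-z)^{-1}\|_\infty\le\frac1{|z|}+\frac2{|z-\kappa|},\qquad\|\operatorname{diag}(L_1,L_2)\|_\infty\le2d.$$

Every eigenvalue thus lies within $6d$ of $0$ or of $\kappa$. These discs are disjoint, and scaling the layers continuously to zero shows that each contains $N$ eigenvalues. The same is clear for $\mathbb L'$. In particular $1=\gamma_P\le6d$. Apart from zero, $P$ therefore has $m$ eigenvalues with real part at least $1$, and $N$ more with real part at least $\omega\ge\Omega/6$. It follows that

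$$\sum_{\mu\in\operatorname{spec}P,\ \mu\neq0}\frac1{\mathrm{Re}\,\mu}\le m+\frac{6N}\Omega\le N.\tag{A.3}$$

*Equation (2).* Let $\mathcal B(z)=\prod(z-\mu)/(z+\bar\mu)$ over the nonzero eigenvalues of $P$. The function $(H-1)\mathcal B$ is bounded and holomorphic in the right half-plane. By (A.2) and the maximum principle, $|\mathcal B(\lambda)|\le1/(2\Omega_-)$.

Each factor of $\mathcal B(\lambda)$ has modulus at least $(\mathrm{Re}\,\mu-r)/(\mathrm{Re}\,\mu+r)$. The $N$ eigenvalues near $\kappa$ together contribute at least $(1-12/\Omega)^N\ge1/2$. Hence

$$\left(\frac{1-r}{1+r}\right)^m\le\frac1{\Omega_-},$$

which rearranges to (2).

*Equation (3).* By (A.2), $|\log H|\le1$ in the left half-plane. Cauchy's estimate for its derivative gives

$$\big|\operatorname{tr}(Q+s)^{-1}-\operatorname{tr}(P+s)^{-1}\big|\le\frac1{\mathrm{Re}\,s}\qquad(\mathrm{Re}\,s>0).\tag{A.4}$$

Let $\mathrm{Re}\,z=\sigma$ and $s=\bar z$. For an eigenvalue $\mu$, write

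$$\left|\frac{\mu-z}{\mu+s}\right|^2=1-u_\mu,\qquad u_\mu=\frac{4\sigma\,\mathrm{Re}\,\mu}{|\mu+s|^2}=4\sigma\,\mathrm{Re}\frac1{\mu+s}-\frac{4\sigma^2}{|\mu+s|^2}.$$

For eigenvalues of $Q$, we use $\ln(1-u_\mu)\le-u_\mu$. For nonzero eigenvalues of $P$, we have $u_\mu\le4\sigma/\mathrm{Re}\,\mu\le1/2$, so $\ln(1-u_\mu)\ge-u_\mu-u_\mu^2$. Also $u_0=0$, and (A.3) gives $\sum_{\operatorname{spec}P}u_\mu^2\le16\sigma^2N$. Summing and using (A.4),

$$\ln|H(z)|\le\ln|H(-s)|+2+2\sigma^2\sum_{\mu\in\operatorname{spec}Q}\frac1{|\mu+s|^2}+8\sigma^2N.$$

By (A.3) and (A.4), $\operatorname{tr}(Q+\sigma^2)^{-1}\le N+2\sigma^{-2}$. Lemma A.2 with $\sigma'=\sigma^2$ bounds the third term by $\sigma(1+\sigma)(N+2\sigma^{-2})$. Therefore $\ln|H(z)|\le\sigma(1+9\sigma)N+2/\sigma+5$. Since $\sigma\le1/8$,

$$\ln|H(z)-1|\le\sigma(1+9\sigma)N+3/\sigma\qquad(\mathrm{Re}\,z=\sigma).$$

If $r\ge\sigma$, then (3) is immediate. Otherwise, apply Hadamard's three-lines theorem to $H-1$ on the strip $0\le\mathrm{Re}\,z\le\sigma$. At $z=\lambda$ it gives

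$$0\le-\Big(1-\frac r\sigma\Big)\ln\Omega_-+r\big[(1+9\sigma)N+3\sigma^{-2}\big],$$

which rearranges to (3). ∎

## Appendix B: Derivation of Equations (4) and (5)

We first turn small signed perturbations into networks. Let $M$ be a real $m\times m$ matrix whose entries exceed $-N^{-2}$ and whose row sums are below $1+N^{-2}$. Then

$$\Lambda(M)=\frac1N\Big(I-\frac1N\mathbf 1\mathbf 1^{\mathsf T}\Big)+\begin{pmatrix}I-M&-(I-M)\mathbf 1\\0&0\end{pmatrix}$$

is a Laplacian with all edge weights positive and in-degrees at most 2. Modulo constant vectors, it acts as $(1+1/N)I-M$.

If $L_t=\Lambda(M_t)$, then $\bar L=\Lambda(\bar M)$ with $\bar M=pM_1+qM_2$. The eigenvalues of $\mathbb L$ are $0$, $\kappa$ and the numbers $1+1/N-\theta$, where $\theta$ ranges over the roots of the monic polynomial

$$F(\theta)=\det\begin{pmatrix}\theta+\kappa q-M_1&-\kappa qI\\-\kappa pI&\theta+\kappa p-M_2\end{pmatrix}.\tag{B.1}$$

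For a polynomial $f$, write $f^\sharp(\theta)=f(\theta+\kappa)$.

**Lemma B.1.** *Suppose that $M_1-M_2$ has rank one, and let $f_t=\det(\theta-M_t)$. Then $\det(\theta-\bar M)=pf_1+qf_2$, and*

$$F=(pf_1+qf_2)(qf_1+pf_2)^\sharp-pq(f_1-f_2)(f_1-f_2)^\sharp=pf_1f_2^\sharp+qf_2f_1^\sharp.$$

*Proof.* Write $M_1-M_2=uv^{\mathsf T}$. The determinant is affine along this direction, which gives the first claim. It also gives $v^{\mathsf T}\operatorname{adj}(\theta-M)u=f_2-f_1$ for every $M$ on the line through $M_1$ and $M_2$. In the coordinates $(px_1+qx_2,\ x_1-x_2)$, the matrix in (B.1) becomes

$$\begin{pmatrix}\theta-\bar M&-pq\,uv^{\mathsf T}\\-uv^{\mathsf T}&\theta+\kappa-qM_1-pM_2\end{pmatrix}.$$

A Schur complement and the matrix determinant lemma give the first expression for $F$. Expanding it gives the second. ∎

**Proof of Theorem 4.2.** Take $d=2$, so that $\kappa=4\Omega\ge16$. Put $\eta=1/(2N^2)$ and $y=\theta+\kappa$. Note that $\theta_0^m=pq\eta^2/(2\kappa)$.

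For (4), we let $M_t$ be the companion matrix of a polynomial $f_t$, with ones on the superdiagonal and the negated coefficients in the last row. All nonleading coefficients will have modulus at most $\eta$, so $\Lambda(M_t)$ is defined and Lemma B.1 applies.

*Overestimate in (4).* Let $g=\eta(\theta^{m-1}+1)$, $f_1=\theta^m+qg$ and $f_2=\theta^m-pg$. Then $pf_1+qf_2=\theta^m$, so $\bar\gamma=1+1/N$. For $0<\theta\le1$,

$$(qf_1+pf_2)^\sharp\le y^{m-1}(y+1)\le2\kappa y^{m-1},\qquad gg^\sharp>\eta^2y^{m-1}.$$

Hence $F(\theta)<y^{m-1}(2\kappa\theta^m-pq\eta^2)$, and so $F(\theta_0)<0$. Thus $F$ has a real root above $\theta_0$, and $\gamma\le1+1/N-\theta_0$.

*Underestimate in (4).* Put

$$A_1=\theta+q\eta,\quad A_2=\theta-p\eta,\quad\ell_1=\frac{q\eta}{2\kappa}A_1^\sharp,\quad\ell_2=-\frac{p\eta}{2\kappa}A_2^\sharp,$$

and let $f_t=\theta^{m-1}A_t-\ell_t$. Then $pf_1+qf_2=\theta^m-\theta_0^m$, so $\bar\gamma=1+1/N-\theta_0$.

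By design, $p\ell_1A_2^\sharp+q\ell_2A_1^\sharp=0$. Lemma B.1 therefore gives

$$\frac{F}{(\theta y)^m}=1+\frac{(q-p)\eta}{y}-\frac{pq\eta^2}{\theta y}-\frac{pA_1\ell_2^\sharp+qA_2\ell_1^\sharp}{\theta y^m}+\frac{p\ell_1\ell_2^\sharp+q\ell_2\ell_1^\sharp}{(\theta y)^m}.$$

Suppose that $\mathrm{Re}\,\theta\ge2/\kappa$. Then $|y|\ge\kappa$, $|\theta y|\ge2$ and $|A_t|\le2|y|$. Moreover,

$$|\ell_t|,\ |\ell_t^\sharp|\le\frac{3\eta|y|}{2\kappa}\le\eta|\theta y|.$$

The last four terms thus have total modulus at most $3\eta+2\eta^2<1$, so $F(\theta)\neq0$. Consequently $\gamma\ge1+1/N-2/\kappa$, which completes (4).

*Equation (5).* Let node $N$ have no intralayer jumps. For $2\le i<N$, put the reset jump $i\to1$ at rate 1 in both layers. For $1\le i<N$, put the forward jump $i\to i+1$ at rate 1 in a single layer $t_i$. This pair is a limit of admissible pairs, and the rates are continuous, so it suffices to estimate its ratio of rates.

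We let resets also occur at node 1, where they have no effect. An *attempt* starts at node 1 and ends at the next reset or on reaching $N$.

Let $w=p$ if $t_i=1$ and $w=q$ if $t_i=2$. Solving a $2\times2$ linear system gives the probability of advancing from $i$ before a reset. It equals

$$\frac{\kappa w+1}{\kappa(1+w)+2}\ \text{ on arrival in layer }t_i,\qquad\frac{\kappa w}{\kappa(1+w)+2}\ \text{ otherwise}.$$

For $\bar L$, it equals $w/(1+w)$. Let $v_-\le v_+$ be the success probabilities of an attempt from the two starting layers, and let $\bar v$ be that for $\bar L$. Since $\kappa w\ge1$, we have $v_+\le2v_-$.

Delete both copies of $N$ from $\mathbb L$, and let $G\ge0$ be the inverse of what remains. Its entries are expected occupation times. We bound its spectral radius $\varrho(G)$ as follows.

- Each attempt has mean duration at most 1, so the row sums of $G$ are at most $1+1/v_-\le2/v_-$.
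- Each attempt spends mean time at least $1/2$ at node 1, so the principal block of $G$ at node 1 has row sums at least $1/(2v_+)$.

By Perron–Frobenius, $\gamma=\min\{\kappa,1/\varrho(G)\}$. Hence $v_-/2\le\gamma\le2v_+$, and likewise $\bar v/2\le\bar\gamma\le2\bar v$.

If every $t_i=1$, then

$$\frac\gamma{\bar\gamma}\ge\frac{v_+}{8\bar v}=\frac18\left(1+\frac q{p(\kappa(1+p)+2)}\right)^m\ge\frac18\Big(1+\frac q{3\kappa}\Big)^m.$$

If the $t_i$ alternate, then $\bar\gamma/\gamma\ge\bar v/(8v_-)\ge\frac18(1+1/\kappa)^m$. These two bounds give (5). ∎

## Appendix C: Derivation of the Worst-Case Law

**Proof of Theorem 4.3.** Constants $c,C>0$ depend only on $\delta$. Because $(1-e^{-u})/u$ is decreasing,

$$1\le\frac{\psi(x)}{\psi(y)}\le\Big(\frac yx\Big)^{1/m}\frac{\ln y}{\ln x}\qquad(1<x\le y).\tag{C.1}$$

The ratios $\Omega_+/\Omega$ and $\Omega/\Omega_-$ lie in $[1,CN^4]$. Their $m$th roots are thus bounded and tend to 1 as $N\to\infty$.

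In (4), we have $\theta_0\Omega\ge c\,\Omega^{2/3}$. We also have $N(1-\theta_0)\ge N(1-N^{-4/m})$, which is at least 1 and tends to infinity with $N$. Since $\psi(\Omega_+)=\theta_0/(1-\theta_0)$, it follows for $\Omega\ge C_\delta$ that

$$R-1\ge\tfrac14\psi(\Omega_+).\tag{C.2}$$

When $N,\Omega\to\infty$, the factor $\frac14$ improves to $1-o(1)$.

(ii) If $\Omega\ge C_\delta N^3$, then $\ln\Omega_\pm\asymp\ln\Omega$. If $\ln\Omega/\ln N\to\infty$, then $\ln\Omega_\pm\sim\ln\Omega$. Both claims follow from (2), (C.1) and (C.2).

(iii) Here $\psi(\Omega)\sim N/\ln\Omega\to\infty$, so (ii) gives the lower bound. For each fixed $\sigma$, (3) gives $\limsup R\ln\Omega/N\le1+9\sigma$. Let $\sigma\to0$.

(i) Suppose first that $\Omega\ge C_\delta N^3$. Then $\ln(1+\psi(\Omega))\ge\Omega^{-1/m}\ge N/(2\Omega)$, so the claim follows from (ii).

Otherwise, both $\ln(1+\psi(\Omega))$ and $\ln(1+\psi(\Omega_+)/4)$ are of order $\ln N$. Bound (1) gives $\ln R\le C(\ln N+N/\Omega)$. Bounds (C.2) and (5) give $\ln R\ge\max\{c\ln N,\ cN/\Omega-\ln8\}$, which is of the same order. ∎

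## Appendix D: Derivation of Equations (6)–(8)

**Proof of Theorem 5.2.** Put $n=N-2$, $\eta=1/(2N^2)$, $\varepsilon=2^{-n}$, $\beta=\eta^2$ and $\alpha=\varepsilon-\beta$. For $N\ge30$, we have $-\eta^2<\alpha<0$.

Let $s_1=1$ and $s_2=-1$. Index $M_t$ by $1,\dots,n-1,A,B$, with the nonzero entries

$$M_{i,i+1}=1\ \ (i\le n-3),\qquad M_{n-2,n-1}=\eta s_t,$$

$$M_{n-1,A}=1,\qquad M_{A,1}=\alpha s_t/\eta,\qquad M_{n-1,B}=\eta s_t,\qquad M_{B,1}=1.$$

Take $L_t=\Lambda(M_t)$. The matrix $\bar M$ has two cycles, which intersect and have length $n$. Their weights are $\alpha\delta^2$ and $\beta\delta^2$, so its characteristic polynomial is $\theta(\theta^n-\varepsilon\delta^2)$. This proves (6), and taking $\delta=\pm1$ proves the claims about the layers' spectra.

The two cycles nearly cancel in the average. They carry their layer-dependent entries in different positions, however, and finite coupling detects the difference.

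Let $|\delta|<1$ and $\theta>0$, and set

$$Z=\left[\theta+\kappa\begin{pmatrix}q&-q\\-p&p\end{pmatrix}\right]^{-1},\qquad S=\operatorname{diag}(1,-1).$$

Eliminating every index except 1 in (B.1) gives

$$F=(\theta(\theta+\kappa))^m\det(I-W),\qquad W=Z^{n-2}SZ(\alpha ZS+\beta SZ).$$

Choose an eigenbasis of $Z$ that is orthonormal for the weights $(p,q)$. With $x=1/\theta$ and $y=1/(\theta+\kappa)$, we have

$$Z=\begin{pmatrix}x&0\\0&y\end{pmatrix},\qquad S=\begin{pmatrix}\delta&\sqrt{1-\delta^2}\\\sqrt{1-\delta^2}&-\delta\end{pmatrix}.$$

Direct computation gives, for $i+j=n$,

$$\operatorname{tr}(Z^iSZ^jS)=x^n+y^n-(1-\delta^2)(x^i-y^i)(x^j-y^j),$$

$$\det W=(xy)^{n-1}\big[\varepsilon^2xy+(1-\delta^2)\alpha\beta(x-y)^2\big].$$

Therefore

$$\det(I-W)=(1-\varepsilon x^n)(1-\varepsilon y^n)+(1-\delta^2)\Gamma,\tag{D.1}$$

where

$$\Gamma=\varepsilon(x^{n-2}-y^{n-2})(x^2-y^2)-\beta xy(x-y)(x^{n-3}-y^{n-3})+\alpha\beta(xy)^{n-1}(x-y)^2.$$

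For $\theta\le1\le\omega$, we have $1/(2\kappa)\le y\le x/2$. Since $\alpha\beta<0$,

$$\Gamma\le\varepsilon x^n-\frac{\beta x^{n-1}}{8\kappa}=\varepsilon x^n-\frac{x^{N-3}}{64N^4\omega}.$$

Now let $1\le\omega<2^{N-9}/N^4$. At $\theta=1/2$, the first term of (D.1) vanishes and $\Gamma<0$. Thus $F$ has a real root above $1/2$, so $\gamma<1/2+1/N$. The endpoint formula of Sec. 5 completes (7).

Finally, take $\delta=0$ and $\theta_1=(64N^4\omega)^{-1/(N-3)}\in(1/2,1)$. At $\theta_1$ we have $\varepsilon x^n\le1$, so (D.1) is at most $1-x^{N-3}/(64N^4\omega)=0$. Hence $\gamma\le1/N+1-\theta_1\le1/N+\ln(1/\theta_1)$, which is (8). ∎

## Appendix E: Derivation of the Results in Section 3

**Proof of Proposition 3.1.** Let $(w_1,w_2)=(p,q)$. The matrix $\mathbb L$ is self-adjoint for the squared norm $\sum_tw_t|x_t|^2$, and layerwise constant vectors give the eigenvalues $0$ and $\kappa$.

For $x_1,x_2\perp\mathbf 1$, put $z=px_1+qx_2$ and $V=\sum_tw_t|x_t-z|^2$. The Rayleigh quotient is

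$$\frac{\sum_tw_tx_t^{\mathsf T}L_tx_t+\kappa V}{|z|^2+V}.$$

Taking $x_1=x_2$ gives $\gamma\le\bar\gamma\le2d<\kappa$. With $c=\kappa-\gamma$, a minimizer satisfies

$$\gamma|z|^2=\sum_tw_t\big(x_t^{\mathsf T}L_tx_t+c|x_t-z|^2\big),$$

which forces $z\ne0$. Minimizing each summand over $x_t$ and using $\|L_t\|\le2d$ gives

$$\gamma|z|^2\ge\sum_tw_t\,z^{\mathsf T}cL_t(L_t+c)^{-1}z\ge\frac c{c+2d}\,\bar\gamma|z|^2.$$

Since $c+2d\ge\kappa$, we have $c/(c+2d)\ge1-1/\Omega$. ∎

**Proof of Proposition 3.2.** Both layers multiply $x_0-x_{0'}$ by 3. On the invariant subspace $x_0=x_{0'}$, taken modulo constants, use the coordinates $x_i-x_k$ for $0\le i<k$. The layers then act as $2I-M_t$ with $M_{1,2}=J\mp\mathbf 1e_0^{\mathsf T}$, where $J$ is the upper shift.

Hence $f_{1,2}=\theta^k\pm g$ with $g=\sum_{j<k}\theta^j$. Lemma B.1, which holds in any dimension, gives $\bar\gamma=2$ and

$$F=\theta^k(\theta+\kappa)^k-gg^\sharp.$$

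At $\theta=(\kappa+1)^{-1/k}$, the first term is below $(\theta+\kappa)^{k-1}\le gg^\sharp$. Thus $F$ has a larger real root $\theta'$, and $2-\theta'$ is a nontrivial eigenvalue of $\mathbb L$. ∎
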